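# Weighted Max-Norm Estimates for an Over-Relaxed Additive Schwarz Iteration for Linear Complementarity Problems with an H₊-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng, Li and Fukushima proved that the algebraic additive Schwarz iteration for a linear complementarity problem with an M-matrix converges from every initial point if its weights sum to at most 1. We prove the same for every sum below 6/5, for all H-matrices with positive diagonal and all coverings of the index set. The result follows from a local condition on the weights that also includes the classical damping by the reciprocal of the overlap. It comes with a weighted max-norm error bound, which shows that the larger weights improve the worst-case rate on slowly converging M-matrix problems. For linear equations, and locally at a strictly complementary solution, 6/5 can be replaced by 4/3, and this constant is optimal. Global convergence for complementarity problems with sums between 6/5 and 4/3 remains open.

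*Keywords:* additive Schwarz iteration, linear complementarity problem, over-relaxation, H-matrix, weighted max-norm

## 1. Introduction

Given $A=(a_{jl})\in R^{n\times n}$ and $\phi,F\in R^n$, the linear complementarity problem (LCP) asks for an $x\in R^n$ with

$$x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

The choice $\phi=-\infty$ stands for the linear system

$$Ax=F. \tag{1.2}$$

Throughout, $A$ is an $H_+$-matrix: its diagonal is positive, and the comparison matrix $\langle A\rangle$, with diagonal entries $a_{jj}$ and off-diagonal entries $-|a_{jl}|$, is a nonsingular M-matrix. Every nonsingular M-matrix belongs to this class, and no symmetry is assumed. Since $A$ is a P-matrix, (1.1) has exactly one solution $\bar x$ [5].

The additive Schwarz iteration solves the problem in parallel on $m$ possibly overlapping sets of unknowns and adds the corrections with weights $\theta_1,\dots,\theta_m>0$. Symmetric positive definite problems can be analyzed by energy methods [1, 9]. Without symmetry, the usual tool is a weighted max-norm. For (1.2) with an M-matrix, it gives convergence for equal weights $\theta\le1/q$, where each unknown lies in at most $q$ sets; see Frommer and Szyld [8] and also [3]. The work closest to ours is that of Zeng, Li and Fukushima [13, Theorem 5.1], who obtained a weighted max-norm contraction for (1.1) with an M-matrix when $\sum_i\theta_i\le1$. Later papers treat restricted variants, H-matrices and nonlinear source terms [10, 11, 14].

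The max-norm analyses known to us majorize one step of the error by a nonnegative matrix. To cover all M-matrices in this way, the total weight acting on each unknown must be at most one. Relaxation factors below $2/(1+\rho_J)$, where $\rho_J$ is the Jacobi spectral radius of $\langle A\rangle$, are familiar from multisplitting methods [2, 7]. That bound tends to one as $\rho_J\to1$, which is the slowly converging case.

The purpose of this paper is to show that overlap allows an amount of over-relaxation that does not depend on the entries of $A$. Let $\alpha$ bound the total weight of the sets containing any one unknown. Let $\beta\ge\alpha$ bound the total weight of the sets meeting any pair of coupled unknowns. We prove geometric convergence for (1.1), from every initial point, if

$$\alpha\le1\qquad\text{or}\qquad \frac2\alpha+\frac1\beta>\frac52. \tag{1.3}$$

For (1.2), and for (1.1) near a strictly complementary solution, it suffices that

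$$\alpha\le1\qquad\text{or}\qquad \frac1\alpha+\frac1\beta>\frac32. \tag{1.4}$$

These conditions cover $\sum_i\theta_i<6/5$ and $\sum_i\theta_i<4/3$, respectively. The constants $3/2$ and $4/3$ are sharp. We do not claim that (1.3) is sharp.

The case $\alpha\le1$ follows from the argument of [8, 13], and the new case is $\alpha>1$. There a single step may expand every weighted max-norm, so we apply a maximum principle to the whole history of the iteration instead. Combining a Fourier estimate with slope bounds on a nonlinearity is an idea from absolute stability theory [12]. We also use Datko's passage from square summability to geometric decay [6].

Section 2 describes the scheme, and Section 3 constructs the norm. Section 4 proves the inequalities that control over-relaxation. Section 5 contains the convergence theorem, and Section 6 shows that (1.4) is sharp.

## 2. Additive Schwarz Iteration Scheme

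Let $S_1,\dots,S_m$ be nonempty sets with union $\{1,\dots,n\}$, and let $R_i$ be the restriction to the coordinates in $S_i$. One step of the scheme of [13] can be written as follows.

**Substep 1 (local problems):** For $x=x^k$ and each $i$, find the vector $y=y^i(x)$ with $y_j=x_j$ for $j\notin S_i$ and

$$y_j=\max\Big\{\phi_j,\ \frac1{a_{jj}}\Big(F_j-\sum_{l\ne j}a_{jl}y_l\Big)\Big\},\qquad j\in S_i. \tag{2.1}$$

**Substep 2 (correction):** Set

$$x^{k+1}=x^k+\sum_{i=1}^m\theta_i\big(y^i(x^k)-x^k\big). \tag{2.2}$$

Problem (2.1) is an LCP with the $H_+$-matrix $A_i=R_iAR_i^T$. It is therefore uniquely solvable, whether or not $x\ge\phi$, and $y^i(\bar x)=\bar x$.

**Definition 1** *Put $\mathcal I_j=\{i:j\in S_i\}$ and $\theta(J)=\sum_{i\in J}\theta_i$. Numbers $\alpha\le\beta$ are called load bounds if*

$$\theta(\mathcal I_j)\le\alpha\ \text{ for all } j,\qquad \theta(\mathcal I_j\cup\mathcal I_l)\le\beta\ \text{ whenever } a_{jl}\ne0.$$

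**Remark 1** *One may always take $\alpha=\beta=\sum_i\theta_i$. For any admissible $\alpha$ one may also take $\beta=2\alpha$. If a ratio $\beta/\alpha<2$ is available, then (1.3) allows the weights to be scaled beyond $\alpha=1$. For example, suppose the weights are equal and the sets have $q$ colors, with sets of the same color disjoint and uncoupled. Then $\alpha=\beta=q\theta$ are load bounds, and (1.3) and (1.4) become $\theta<6/(5q)$ and $\theta<4/(3q)$.*

For $w>0$ we write $\|x\|_w=\max_j|x_j|/w_j$. We also set $e=(1,\dots,1)^T$ and

$$\epsilon^k=x^k-\bar x,\qquad z^k=x^{k+1}-x^k,\qquad B_\theta=\sum_{i=1}^m\theta_iR_i^T\langle A_i\rangle^{-1}R_i .$$

The smallest real part of an eigenvalue of $B_\theta\langle A\rangle$ is denoted by $\lambda_\theta$.

## 3. Preliminaries

We use the following facts from [4, Chapter 6]. For a matrix $C$ with nonpositive off-diagonal entries, being a nonsingular M-matrix is equivalent to each of these properties: $C^{-1}\ge0$; $Cv>0$ for some $v>0$; all eigenvalues have positive real part. The smallest real part is then itself an eigenvalue.

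**Lemma 3.1** *The number $\lambda_\theta$ is a positive eigenvalue of $B_\theta\langle A\rangle$. For $0<\delta<\lambda_\theta$, the vector*

$$w=B_\theta\big(\langle A\rangle B_\theta-\delta I\big)^{-1}e \tag{3.1}$$

*is positive. Put $p_{jl}=|a_{jl}|w_l/(a_{jj}w_j)$ for $l\ne j$ and $p_{jj}=0$. There are $g^1,\dots,g^m\in R^n$ such that*

*(a) $0<g^i_j\le1$, and $g^i_j=1$ for $j\notin S_i$;*

*(b) $\sum_lp_{jl}g^i_l<g^i_j$ for $j\in S_i$;*

*(c) $\sum_{i\in\mathcal I_j}\theta_i(1-g^i_j)=\delta$ for every $j$.*

**Proof** Let $C=\langle A\rangle$, $C_i=\langle A_i\rangle$ and $B_i=R_i^TC_i^{-1}R_i\ge0$. With $S_i$ ordered first,

$$C=\begin{bmatrix}C_i&G_i\\H_i&*\end{bmatrix},\qquad B_iC=\begin{bmatrix}I&C_i^{-1}G_i\\0&0\end{bmatrix},\qquad CB_i=\begin{bmatrix}I&0\\H_iC_i^{-1}&0\end{bmatrix},$$

where $G_i,H_i\le0$. Hence $B_\theta C$ and $CB_\theta$ have nonpositive off-diagonal entries. Since the $S_i$ cover all indices, $B_\theta$ maps positive vectors to positive vectors. Thus $B_\theta C(C^{-1}e)>0$, so $B_\theta C$ is a nonsingular M-matrix. This gives the first assertion.

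As $CB_\theta$ is similar to $B_\theta C$, the matrix $CB_\theta-\delta I$ is also a nonsingular M-matrix. So $f=(CB_\theta-\delta I)^{-1}e>0$, $w=B_\theta f>0$, and $Cw=e+\delta f$.

The vector $v^i=w-\delta B_if$ satisfies $v^i\le w$, agrees with $w$ outside $S_i$, and has $R_iCv^i=R_ie$. It follows that $C_iR_iv^i>0$, and so $v^i>0$. Moreover, $\sum_i\theta_i(w-v^i)=\delta w$. Take $g^i_j=v^i_j/w_j$. $\square$

From now on, $\delta$, $w$ and $g^i$ are as in Lemma 3.1. The function $\max\{\phi_j,\cdot\}$ is nondecreasing and 1-Lipschitz. Hence for any $x,x'$ and $j\in S_i$, the difference $u=y^i(x)-y^i(x')$ satisfies

$$u_j=-\vartheta\sum_{l\ne j}\frac{a_{jl}}{a_{jj}}u_l\quad\text{for some }\vartheta\in[0,1]. \tag{3.2}$$

For (1.2), we always have $\vartheta=1$.

**Lemma 3.2** *For all $i$ and $k$,*

$$\|y^i(x^k)-\bar x\|_w\le\|\epsilon^k\|_w,\qquad \delta\|\epsilon^k\|_w\le\|z^k\|_w\le2\alpha\|\epsilon^k\|_w .$$

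*If $\alpha\le1$, then $\|\epsilon^{k+1}\|_w\le(1-\delta)\|\epsilon^k\|_w$.*

**Proof** Let $u^i=y^i(x^k)-\bar x$. By (3.2) and (b), a positive maximum of $|u^i_j|/(w_jg^i_j)$ over $j$ cannot be attained in $S_i$. Therefore $|u^i_j|\le g^i_jw_j\|\epsilon^k\|_w$.

Now $z^k_j=\sum_{i\in\mathcal I_j}\theta_i(u^i_j-\epsilon^k_j)$, which gives the upper bound for $\|z^k\|_w$. Evaluating at an index with $|\epsilon^k_j|=w_j\|\epsilon^k\|_w$ and using (c) gives the lower bound. The last assertion follows from (c) and

$$\epsilon^{k+1}_j=(1-\theta(\mathcal I_j))\epsilon^k_j+\sum_{i\in\mathcal I_j}\theta_iu^i_j.\qquad\square$$

## 4. Inequalities for Over-Relaxation

We treat both problems together, with $\nu=2$ for (1.1) and $\nu=1$ for (1.2). In this section we assume

$$s:=\alpha-1>0,\qquad \frac\nu\alpha+\frac1\beta>\nu+\frac12. \tag{4.1}$$

Define

$$\psi(x)=(1-x)(\nu+x),\qquad \chi(x)=(\nu+x)(\nu+1+\nu x),$$

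$$s_*(x)=\frac{\psi(x)}{2\chi(x)-\psi(x)}=\frac{1-x}{(2\nu+1)(1+x)}.$$

On $[0,1]$, $\psi$ decreases and $\chi$ increases. Condition (4.1) says that $0<s<s_*(\beta/\alpha-1)$. We can therefore fix $\eta,\eta'$ with

$$\beta/\alpha-1<\eta<\eta'<1,\qquad s<s_*(\eta')\le1/3. \tag{4.2}$$

Let $\bar c=3/4$ if $\nu=1$, and $\bar c=5/(18+15\eta')$ if $\nu=2$. For $c\in[0,\bar c]$ and $x\in[0,1]$, put $\omega_x=1-c\psi(x)$. Then $1/4\le\omega_x\le1$, and $\omega_x\ge4/9$ if $\nu=2$.

Both lemmas of this section concern numbers $t,h,\tilde t,\rho$ satisfying

$$t\ge0,\quad 0<h\le\eta,\quad t+h\le1,\quad 0\le\tilde t<1,\quad |\tilde t-t|\le\delta_1,\quad 1-\delta_1\le\rho\le1. \tag{4.3}$$

We abbreviate

$$r=1-t,\quad T=t+h,\quad \tilde r=1-\tilde t,\quad \tilde h=h/\rho,\quad \tilde T=\tilde t+\tilde h,\quad d=\nu-1+t+T,$$

$$\omega_*=\omega_t-(\omega_T-\omega_t)/\tilde h=1-c(\psi(t)+\rho d).$$

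For $\nu=2$ we have

$$\omega_*\ge1-c(3+t-t^2+h)\ge1-\bar c\,(13/4+\eta')>0. \tag{4.4}$$

**Lemma 4.1** *There is $\delta_1\in(0,1/12]$, depending only on $\nu,\eta,\eta'$, with the following property. Assume (4.3) and $c\in[0,\bar c]$, and let $\mu$ be a complex number with*

$$|\mu|^2=1-c\psi(\eta'),\qquad \operatorname{Re}\mu\le1-c\chi(\eta'). \tag{4.5}$$

*Then all complex $\zeta,u,v$ with $\mu\zeta=\tilde tu+\tilde rv$ satisfy*

$$\omega_T|\zeta|^2-\frac{\tilde t}{\nu\tilde T}\,\omega_T|\zeta-u|^2-\tilde t\,\omega_*|u|^2\le\tilde r\,\omega_r|v|^2. \tag{4.6}$$

**Proof** Put $L=\nu\tilde T$, $X=L-\tilde t$, $\Omega=\omega_*/\omega_T$, and

$$D(x)=(1+L\Omega)\,\omega_x-2\tilde t\,(1-c\chi(x))-\tilde tX-\tilde r(1+X\Omega)\frac{\omega_T}{\omega_r}.$$

*Step 1: it suffices to have $1+L\Omega>0$ and $D(\eta')\ge0$.* Let $E=\omega_r/(\tilde r\omega_T)$ and $P=1/L+\Omega+E\tilde t>0$. Eliminate $v$. The right side of (4.6) minus the left side, divided by $\omega_T$, is

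$$\tilde tP|u|^2-2\tilde t\operatorname{Re}\big(\bar u\,(1/L+E\mu)\,\zeta\big)+\big(E|\mu|^2-X/L\big)|\zeta|^2 .$$

Completing the square in $u$ bounds this from below by

$$\frac E{LP}\Big[(1+L\Omega)|\mu|^2-2\tilde t\operatorname{Re}\mu-\tilde tX-\frac{1+X\Omega}E\Big]|\zeta|^2.$$

By (4.5), the bracket is at least $D(\eta')$.

*Step 2: the case $\tilde t=t$, $\rho=1$.* Here we also allow $h=0$ and $t=1$, using the second formula for $\omega_*$. We claim that

$$1+L\Omega\ge1/4,\qquad D(h)\ge0. \tag{4.7}$$

For $\nu=2$, the first inequality follows from (4.4). For $\nu=1$, it follows from $\omega_T\le1$ and

$$\omega_T+T\omega_*=(1+T)(1-c)-cTtr\ge\frac{1+T}4-\frac{3T}{16}\ge\frac14 .$$

For the second inequality, set

$$Y=1+X,\qquad b=(1+h)d,\qquad Z=Y(T-r)(\nu+h)-Xb.$$

Then $\omega_*=\omega_T-cb$ and $(1+X\Omega)\omega_T=Y\omega_r+cZ$. Substitution gives

$$D(h)=c\Big[2t\chi(h)-(Y+t)\psi(h)-Lb\,\frac{\omega_h}{\omega_T}-\frac{rZ}{\omega_r}\Big].$$

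We now insert the identities

$$\omega_T-\omega_h=ct(\nu-1+h+T),\qquad 1-\omega_r=ct(\nu+r),\qquad L-rX=tY,$$

$$\psi(h)+r(T-r)(\nu+h)=t(\nu+h)(3-2t-h).$$

They yield $D(h)=ctD_1+c^2tD_2$, where

$$D_1=(2\nu+1)(1+h)(\nu+h)-Y\big[b+(\nu+h)(3-2t-h)\big],$$

$$D_2=\frac{Lb(\nu-1+h+T)}{\omega_T}-\frac{rZ(\nu+r)}{\omega_r}.$$

We show that $D_1,D_2\ge0$. For $D_2$ this is clear unless $Z>0$.

Case I: $\nu=1$. Here $Y=1+h$, $D_1=0$ and $Z=(1+h)(t-r)$. If $Z>0$, then $T\ge t>1/2$. Since $r(t-r)\le t^2/4$,

$$D_2\ge(1+h)t^2\Big(\frac{2T}{\omega_T}-\frac1{2\omega_r}\Big).$$

This is nonnegative because $\omega_T\le(1-c)(1+3T^2)\le4T(1-c)\le4T\omega_r$.

Case II: $\nu=2$. Here $Y=1+h+T$ and $D_1=(1-T)(3+h-2t)\ge0$. If $Z>0$, then $T>r$ and $d=2+T-r>2$. Also $rZ\le Y(2+h)T^2/4\le Y(1+h)T/2$. Hence

$$D_2\ge(1+h)TY\Big(\frac4{\omega_T}-\frac3{2\omega_r}\Big)\ge(1+h)TY\Big(4-\frac{27}8\Big)\ge0 .$$

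This proves (4.7). By the monotonicity of $\psi$ and $\chi$, it follows that

$$D(\eta')\ge\frac c4\big(\psi(\eta)-\psi(\eta')\big). \tag{4.8}$$

*Step 3: perturbation.* For arbitrary $\tilde t$ and $\rho$, the expression $\omega_T\omega_rD(\eta')$ is a polynomial in $t,h,c,\tilde t,\rho,1/\rho$. At $c=0$ it equals $1+L-2\tilde t-\tilde tX-\tilde r(1+X)=0$. So $D(\eta')/c$ and $1+L\Omega$ extend continuously to the compact set

$$t\ge0,\quad 0\le h\le\eta,\quad t+h\le1,\quad 0\le c\le\bar c,\quad 0\le\tilde t\le1,\quad 1/2\le\rho\le1 .$$

By (4.7) and (4.8), both have positive lower bounds where $\tilde t=t$ and $\rho=1$. By uniform continuity, they remain positive under (4.3) if $\delta_1$ is small enough. $\square$

We next transfer this inequality to sequences. The number

$$c_\gamma=\frac{s(\gamma+1)^2}{(\gamma+s)^2\,\psi(\eta')}$$

decreases in $\gamma>0$. By (4.2),

$$c_1<\frac{4s_*(\eta')}{(1+s_*(\eta'))^2\psi(\eta')}=\frac{(2\nu+1)(1+\eta')}{(\nu+\eta')(\nu+1+\nu\eta')^2}\le\bar c,$$

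where for $\nu=2$ we used $(3+2x)^2\ge(1+x)(9+3x)$. We may thus fix $\delta_0\in(0,\delta_1]$, depending only on $\nu,\alpha,\beta$, such that

$$c_\gamma\le\bar c\quad\text{and}\quad s/\gamma\le s_*(\eta')\qquad\text{for all }\gamma\ge1-\delta_0. \tag{4.9}$$

Fix such a $\gamma$. On the real space $\ell^2(\mathbb Z)$, with norm $\|\cdot\|$, define

$$(Mu)_k=\frac{\gamma u_{k+1}+su_k}{\gamma+s},\qquad (Nu)_k=\frac{\gamma u_{k+1}+u_k}{\gamma+1}.$$

Let $\hat u=u$ if $\nu=1$. If $\nu=2$, let $\hat u=(u^+,u^-)\in\ell^2\oplus\ell^2$, where $u^\pm=\max\{\pm u,0\}$. In both cases $\|\hat u\|=\|u\|$. Put $\Lambda u=(\hat u,\widehat{Nu})$. On pairs $V=(V_1,V_2)$ we use the Hilbert seminorms

$$\|V\|_x^2=(1-c_\gamma\psi(x))\|V_1\|^2+c_\gamma\psi(x)\|V_2\|^2,\qquad0\le x\le1 .$$

Since $\|Nu\|\le\|u\|$, the quantity $\|\Lambda u\|_x$ is nondecreasing in $x$, and

$$\tfrac12\|u\|\le\|\Lambda u\|_x\le\|u\|. \tag{4.10}$$

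For $\nu=1$, $\Lambda$ is linear. For $\nu=2$, it is positively homogeneous and $0\le\Lambda(u+v)\le\Lambda u+\Lambda v$ entrywise. The seminorms are monotone on nonnegative elements.

**Definition 2** *We call $V$ a lift of $u$ if $u=\sum_\iota b_\iota u_\iota$ and $V=\sum_\iota b_\iota\Lambda u_\iota$ for finitely many $b_\iota\ge0$ and $u_\iota\in\ell^2(\mathbb Z)$.*

**Lemma 4.2** *Assume (4.3). Let $V,W$ be lifts of $u,v$ with $\|V\|_t\le\Gamma$ and $\|W\|_r\le\Gamma$. If $\zeta\in\ell^2(\mathbb Z)$ and $M\zeta=\tilde tu+\tilde rv$, then*

$$\|\tilde tV+\tilde h\Lambda\zeta\|_T\le\tilde T\,\Gamma,\qquad \|\tilde tV\|_T\le\big(\tilde t+\tfrac78\tilde h\big)\Gamma. \tag{4.11}$$

**Proof** Let $Q(V)=\|V\|_t^2-(\|V\|_T^2-\|V\|_t^2)/\tilde h$. Expanding the square gives

$$\frac1{\tilde T}\|\tilde tV+\tilde h\Lambda\zeta\|_T^2=\tilde t(1+\tilde h)\|V\|_t^2+\tilde h\Big\{\|\Lambda\zeta\|_T^2-\frac{\tilde t}{\tilde T}\|\Lambda\zeta-V\|_T^2-\tilde tQ(V)\Big\}.$$

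As $\tilde t(1+\tilde h)+\tilde h\tilde r=\tilde T$, the first assertion follows once the expression in braces is shown to be at most $\tilde r\|W\|_r^2$.

Write $u^\circ=(u,Nu)$. We have $\|\Lambda\zeta\|_T=\|\zeta^\circ\|_T$ and

$$\|\Lambda\zeta-V\|_T^2\ge\frac1\nu\|\zeta^\circ-u^\circ\|_T^2,\qquad Q(V)\ge Q(u^\circ),\qquad \|W\|_r\ge\|v^\circ\|_r. \tag{4.12}$$

For $\nu=1$ these are equalities. For $\nu=2$, $V_1$ is a pair of nonnegative sequences with difference $u$. Hence $\|V_1\|\ge\|u\|$ and $\|\hat\zeta-V_1\|^2\ge\frac12\|\zeta-u\|^2$. The same reasoning applies to $V_2$ and to $W$. The two coefficients of $Q$ are $1-c_\gamma(\psi(t)+\rho d)$ and $c_\gamma(\psi(t)+\rho d)$, which are nonnegative by (4.4). This proves (4.12).

Now take Fourier transforms. At frequency $\varphi$, the quadratic forms $\|u^\circ\|_x^2$ and $Q(u^\circ)$ have symbols $\omega_x$ and $\omega_*$, with

$$c=c_\gamma\Big(1-\Big|\frac{\gamma \mathrm e^{\mathrm i\varphi}+1}{\gamma+1}\Big|^2\Big)=\frac{2s\gamma(1-\cos\varphi)}{(\gamma+s)^2\psi(\eta')}\in[0,\bar c].$$

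The symbol $\mu=(\gamma \mathrm e^{\mathrm i\varphi}+s)/(\gamma+s)$ of $M$ satisfies $1-|\mu|^2=c\psi(\eta')$. By (4.9), it also satisfies

$$1-\operatorname{Re}\mu=\frac{\gamma+s}{2s}\,c\psi(\eta')\ge c\chi(\eta').$$

Thus Lemma 4.1 applies at every frequency. Integrating (4.6) and using (4.12) gives the required bound for the braces.

We turn to the second assertion. If $\nu=2$, then $Q(V)\ge0$, so $\|V\|_T\le(1+\tilde h/2)\Gamma$, which suffices because $\tilde t<1$. If $\nu=1$, then $\omega_x=1-c+cx^2\ge\max\{x^2,1/4\}$. Hence $\sqrt{\omega_x}$ has derivative at most $c\le3/4$, and

$$\tilde t\Big(\sqrt{\omega_T/\omega_t}-1\Big)\le\frac34h\,\frac{t+\delta_1}{\sqrt{\omega_t}}\le\frac34(1+2\delta_1)h\le\frac78\tilde h .$$

Parseval's identity completes the proof. $\square$

## 5. Weighted Max-Norm Bounds

Put $\tau=1-\delta$ and $\gamma_*=\limsup_k\|\epsilon^k\|_w^{1/k}$. By Lemma 3.2, $\gamma_*\le1+2\alpha$.

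**Lemma 5.1** *Assume (4.1) and $0<\delta<\min\{\lambda_\theta,\delta_0\}$. For every $\gamma>\max\{\tau,\gamma_*\}$,*

$$\max_j\Big(\sum_{k\ge0}\gamma^{-2k}\,|z^k_j/w_j|^2\Big)^{1/2}\le\frac{24\gamma}{\gamma-\tau}\,\|z^0\|_w. \tag{5.1}$$

**Proof** Set $x^k=x^0$ for $k<0$, and define sequences $\xi_j$ and $\xi^i_j$ by

$$(\xi_j)_k=\gamma^{-k}\,\frac{x_j^{k+1}-x_j^k}{w_j},\qquad (\xi^i_j)_k=\gamma^{-k}\,\frac{y^i_j(x^{k+1})-y^i_j(x^k)}{w_j}.$$

They lie in $\ell^2(\mathbb Z)$ by Lemma 3.2, and $\xi^i_j=\xi_j$ for $j\notin S_i$.

Let $\pi_j=1-\theta(\mathcal I_j)/\alpha\ge0$. For a triple $G=(j,J,\sigma)$ with $J\subset\mathcal I_j$, define

$$|G|=\sigma+\frac{\theta(J)}\alpha,\qquad g(G)=\sigma+\sum_{i\in J}\frac{\theta_i}\alpha g^i_j,\qquad \Phi(G)=\sigma\Lambda\xi_j+\sum_{i\in J}\frac{\theta_i}\alpha\Lambda\xi^i_j .$$

Call $G$ admissible if $0\le\sigma\le\pi_j+\eta$ and $0<|G|\le1$, and let

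$$\Gamma=\max_{G\text{ admissible}}\ \frac{\|\Phi(G)\|_{|G|}}{g(G)}.$$

The maximum exists. Indeed, for $J\ne\emptyset$ the variable $\sigma$ ranges over a compact interval, while for $J=\emptyset$ the quotient is $\|\Lambda\xi_j\|_\sigma$, which is nondecreasing in $\sigma$. By (4.10),

$$\max_j\|\xi_j\|\le2\Gamma. \tag{5.2}$$

We may assume $\Gamma>0$. Let $G=(j,J,\sigma)$ be a maximizer.

*Step 1: $\sigma>0$.* Suppose that $\sigma=0$, so that $J\neq\emptyset$. For each $l$ with $p_{jl}>0$, put

$$G_l=\big(l,\ J\cap\mathcal I_l,\ \theta(J\setminus\mathcal I_l)/\alpha\big).$$

Then $|G_l|=|G|$. Also $\theta(J\setminus\mathcal I_l)\le\beta-\theta(\mathcal I_l)\le\alpha(\pi_l+\eta)$, so $G_l$ is admissible. Moreover,

$$g(G_l)=\sum_{i\in J}\frac{\theta_i}\alpha g^i_l,\qquad \Phi(G_l)=\sum_{i\in J}\frac{\theta_i}\alpha\Lambda\xi^i_l .$$

Observe that

$$(N\xi^i_j)_k=\gamma^{-k}\,\frac{y^i_j(x^{k+2})-y^i_j(x^k)}{(\gamma+1)w_j}.$$

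So for $i\in J$, (3.2) applies to every term of both $\xi^i_j$ and $N\xi^i_j$. For $\nu=2$ it gives

$$0\le\Lambda\xi^i_j\le\sum_lp_{jl}\,\Lambda\big(-\operatorname{sgn}(a_{jl})\,\xi^i_l\big),$$

and for $\nu=1$ the last two expressions are equal. The sign does not depend on $i$, and a change of sign acts on $\Lambda u$ as a linear isometry. Summing over $i\in J$ and using Lemma 3.1(b), we get

$$\|\Phi(G)\|_{|G|}\le\sum_lp_{jl}\|\Phi(G_l)\|_{|G|}\le\Gamma\sum_lp_{jl}\,g(G_l)<\Gamma g(G).$$

This contradicts the choice of $G$.

*Step 2: the bound for $\Gamma$.* Let $h=\min\{\sigma,\eta\}>0$, so that $0\le\sigma-h\le\pi_j$. Put

$$G'=(j,J,\sigma-h),\qquad G''=(j,\ \mathcal I_j\setminus J,\ \pi_j-\sigma+h),\qquad t=|G'|.$$

Then $|G|=t+h=T$ and $|G''|=1-t=r\ge h$. Thus $G''$ is admissible, and so is $G'$ unless $t=0$. By Lemma 3.1(c),

$$g(G')+g(G'')=1-\delta/\alpha=:\rho .$$

Let $\tilde t=g(G')/\rho<1$. Both $t$ and $\tilde t$ lie in $[g(G'),\,g(G')+1-\rho]$, so (4.3) holds.

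Set $V=\Phi(G')/g(G')$, with $V=0$ if $t=0$, and $W=\Phi(G'')/g(G'')$. Then $\|V\|_t\le\Gamma$ and $\|W\|_r\le\Gamma$. These are lifts of sequences $u,v$ with

$$\alpha\rho\,(\tilde tu+\tilde rv)=\alpha\pi_j\xi_j+\sum_{i\in\mathcal I_j}\theta_i\xi^i_j. \tag{5.3}$$

For $k\ge0$, the iteration (2.2) reads

$$x^{k+1}_j+sx^k_j=\alpha\pi_jx^k_j+\sum_{i\in\mathcal I_j}\theta_i\,y^i_j(x^k).$$

Taking differences shows that $(\gamma+s)M\xi_j$ agrees with (5.3) at every index except $k=-1$, where it is larger by $\gamma z^0_j/w_j$. To remove this term, define $\xi'_k=(-s/\gamma)^kz^0_j/w_j$ for $k\ge0$ and $\xi'_k=0$ for $k<0$. Put

$$\kappa=\frac{\alpha\rho}{\gamma+s}=\frac{\tau+s}{\gamma+s}\in(0,1),\qquad \zeta=\frac{\xi_j-\xi'}\kappa .$$

Then $M\zeta=\tilde tu+\tilde rv$. Since $\xi_j=\kappa\zeta+\xi'$, Lemma 4.2 and (4.10) give

$$\begin{aligned}\tilde T\Gamma=\|\tilde tV+\tilde h\Lambda\xi_j\|_T&\le\kappa\|\tilde tV+\tilde h\Lambda\zeta\|_T+(1-\kappa)\|\tilde tV\|_T+\tilde h\|\xi'\|\\&\le\tilde T\Gamma-\tfrac18(1-\kappa)\tilde h\,\Gamma+\tilde h\|\xi'\|.\end{aligned}$$

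Hence $\Gamma\le8\|\xi'\|/(1-\kappa)$. As $s/\gamma\le1/3$, we have $\|\xi'\|\le\frac98\|z^0\|_w$ and $1/(1-\kappa)\le\frac43\gamma/(\gamma-\tau)$. Now (5.1) follows from (5.2). $\square$

We can now prove the main result.

**Theorem 5.1** *Let $A$ be an $H_+$-matrix and let $\alpha\le\beta$ be load bounds. Assume (1.3) for problem (1.1), or (1.4) for problem (1.2). There is $\delta_0>0$, depending only on $\alpha$ and $\beta$, such that for $0<\delta<\min\{\lambda_\theta,\delta_0\}$, the vector $w$ of (3.1), and every $x^0\in R^n$,*

$$\|x^{k+1}-x^k\|_w\le66\,(k+1)(1-\delta)^k\,\|x^1-x^0\|_w, \tag{5.4}$$

$$\|x^k-\bar x\|_w\le\frac{176}\delta\,(k+1)(1-\delta)^k\,\|x^0-\bar x\|_w. \tag{5.5}$$

**Proof** Suppose first that $\alpha\le1$, and take $\delta_0=1$. Then (5.5) follows from Lemma 3.2. The proof of that lemma, applied to the pair $x^{k+1},x^k$ in place of $x^k,\bar x$, gives $\|z^{k+1}\|_w\le(1-\delta)\|z^k\|_w$ and hence (5.4).

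Otherwise (4.1) holds, and we take $\delta_0$ from (4.9). We first show that $\gamma_*\le\tau$. Suppose not. For $\gamma>\gamma_*$, put

$$\Sigma_K=\sum_{k\ge K}\gamma^{-2k}\|z^k\|_w^2,\qquad C=n\Big(\frac{24\gamma_*}{\gamma_*-\tau}\Big)^2 .$$

Lemma 5.1, applied to the iteration started at $x^K$, gives $\Sigma_K\le C(\Sigma_K-\Sigma_{K+1})$. Therefore $\Sigma_K\le(1-1/C)^K\Sigma_0$. By Lemma 3.2, this implies $\gamma_*\le\gamma\sqrt{1-1/C}$. Since $C$ does not depend on $\gamma$, letting $\gamma\downarrow\gamma_*$ gives a contradiction.

Thus (5.1) holds for every $\gamma>\tau$. For $k\ge1$, choose $\gamma=\tau(1+1/k)$. Then

$$\|z^k\|_w\le\frac{24\gamma^{k+1}}{\gamma-\tau}\|z^0\|_w=24(k+1)(1+1/k)^k\tau^k\|z^0\|_w,$$

which proves (5.4). Finally, (5.5) follows from Lemma 3.2 and $\alpha<4/3$. $\square$

**Corollary 5.1** *Let $A$ be an $H_+$-matrix and $\sum_i\theta_i<6/5$. Then (2.2) converges to the solution of (1.1) from every initial point, and*

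$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le1-\min\{\lambda_\theta,\delta_0\},$$

*where $\delta_0>0$ depends only on $\sum_i\theta_i$. For (1.2), the same holds when $\sum_i\theta_i<4/3$.*

**Proof** Take $\alpha=\beta=\sum_i\theta_i$ in Theorem 5.1, and let $\delta\uparrow\min\{\lambda_\theta,\delta_0\}$. $\square$

**Remark 2** *If $A$ is an M-matrix, the iteration matrix $I-B_\theta A$ for (1.2) has the eigenvalue $1-\lambda_\theta$. The rate in Corollary 5.1 is therefore attained when $\lambda_\theta\le\delta_0$. In particular, multiply weights of sum one by a fixed $a\in(1,6/5)$. The worst-case factor then improves from $1-\lambda_\theta$ to $1-a\lambda_\theta$, provided $\lambda_\theta$ is below a threshold depending only on $a$.*

**Corollary 5.2** *Let $A$ be an $H_+$-matrix, assume (1.4), and suppose that the solution of (1.1) is strictly complementary, that is, $(\bar x-\phi)+(A\bar x-F)>0$. With $\delta$ and $w$ as in Theorem 5.1 for (1.2), the bounds (5.4) and (5.5) hold for (1.1) whenever $x^0$ is sufficiently close to $\bar x$.*

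**Proof** At $y=\bar x$, the two arguments of each maximum in (2.1) are different. By Lemma 3.2, the same argument is selected for all $x$ in a neighborhood of $\bar x$. There, (2.2) coincides with the iteration for the linear system obtained from (1.2) by replacing row $j$ with $a_{jj}x_j=a_{jj}\phi_j$ whenever $\bar x_j=\phi_j$.

In the matrix, this change only deletes off-diagonal entries. So the load bounds and properties (a)–(c) of Lemma 3.1 remain valid with the same $\delta,w,g^i$. No other property of $\delta,w,g^i$ was used above, so the linear iterates satisfy (5.4) and (5.5). Since $(k+1)(1-\delta)^k$ is bounded, they stay in the neighborhood if $x^0$ is close enough to $\bar x$. $\square$

## 6. Sharpness

**Theorem 6.1** *Let $m\ge2$, $\theta>0$, $\alpha=(m-1)\theta$ and $\beta=m\theta$, and suppose that $1/\alpha+1/\beta<3/2$. There are an M-matrix and $m$ sets, having load bounds $\alpha,\beta$ for the weights $\theta_i=\theta$, such that (2.2) fails to converge for almost every $x^0$. This holds both for (1.2) and for an LCP with a finite obstacle and a strictly complementary solution. Every value $\sum_i\theta_i>4/3$ occurs in such an example.*

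**Proof** Let $n$ be a multiple of $m$, and let $\Pi$ be the cyclic shift, $(\Pi x)_j=x_{j+1}$. For $0<\varrho<1$, take

$$A=I-\varrho\Pi,\qquad F=0,\qquad S_i=\{j:j\not\equiv i\pmod m\},$$

with $\phi=-e$ or $\phi=-\infty$. Then $\bar x=0$, and $\alpha,\beta$ are load bounds. Near $0$, we have $y^i_j(x)=\varrho^lx_{j+l}$, where $0\le l<m$ and $j+l\equiv i\pmod m$. So near $0$ the iteration is linear, with matrix

$$T_\theta=(1-\alpha)I+\theta\sum_{l=1}^{m-1}\varrho^l\Pi^l .$$

At $\varrho=1$, its eigenvalues are $f(\varphi)=1+\theta\sum_{l=1}^{m-1}(\mathrm e^{\mathrm il\varphi}-1)$ for $\varphi\in2\pi\mathbb Z/n$. Taylor expansion gives

$$|f(\varphi)|^2=1+\Big[\frac{\theta^2m^2(m-1)^2}4-\frac{\theta\, m(m-1)(2m-1)}6\Big]\varphi^2+O(\varphi^4).$$

The bracket is positive exactly when $1/\alpha+1/\beta<3/2$. Hence $T_\theta$ has spectral radius greater than one if $n$ is large and $\varrho$ is close to one. The vectors $x$ with $T_\theta^kx\to0$ then form a proper subspace $\mathcal W$.

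On all of $R^n$, one step of (2.2) is piecewise affine with finitely many pieces. Their linear parts have the form $(1-\alpha)I+\theta\sum_{l=1}^{m-1}\varrho^l\Delta_l\Pi^l$, with diagonal zero-one matrices $\Delta_l$. The hypothesis and $\beta\le2\alpha$ imply $\alpha>1$. The determinants of these matrices are therefore nonzero polynomials in $\varrho$, and we choose $\varrho$ outside their roots. Preimages of null sets under one step are then null sets.

By Lemma 3.2, a convergent sequence of iterates tends to $0$, so it eventually lies in $\mathcal W$. The initial points of such sequences thus form a null set.

Finally, $1/\alpha+1/\beta=(2m-1)/((m-1)\sum_i\theta_i)$. For a fixed sum above $4/3$, this is less than $3/2$ when $m$ is large. $\square$

**Remark 3** *For the same matrices and any $\alpha>1$, all row sums of $|T_\theta|$ are equal and tend to $2\alpha-1>1$ as $\varrho\to1$. For $\varrho$ near one, $T_\theta$ therefore has norm greater than one in every weighted max-norm. Hence (5.5) cannot be replaced by a one-step contraction in such a norm when $\alpha>1$.*

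## 7. Conclusion

For LCPs with an $H_+$-matrix, the hypothesis $\sum_i\theta_i\le1$ of [13, Theorem 5.1] can be weakened to $\sum_i\theta_i<6/5$, or to the local condition (1.3), without losing global geometric convergence. For linear equations, and for local convergence at strictly complementary solutions, the optimal universal constant is $4/3$. For global convergence on LCPs, we have shown that the optimal constant lies in $[6/5,4/3]$, but we have not determined it. The gap comes from the factor $1/\nu=1/2$ in (4.12).
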